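# ALLOCATE, PERTURB, REPEAT: THE VALUE OF EACH ROUND OF HISTORY FOR PRIVATE LOW-RANK MEAN ESTIMATION UNDER SECURE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many private federated methods use earlier noisy aggregates to choose the space in which the next updates are clipped and perturbed. We determine what this can gain, round by round, in a basic model. Each of $N$ clients holds an independent $d\times d$ update that is sub-Gaussian at unit scale and has operator norm at most $\sqrt d$. The common mean has rank at most $r$. We consider all $R$-round protocols that release Gaussian-noised sums of arbitrary bounded client encodings, at total privacy cost $\rho$. Their minimax squared error is, up to absolute constants,

$$\frac{rd}{N}\Big[1+\Big(\frac{d^2}{N\rho}\Big)^{1/R}\Big]+\kappa_R\,\frac{r^2d^2}{N^2\rho},$$

whenever this quantity is at most $1/\log(eN)$. Here $\kappa_R=R(ed/r)^{1/R}$ for $R\le\log(ed/r)$, and $\kappa_R=e\log(ed/r)$ afterwards. In this range, protocols that ignore history lose a factor of order $d/r$ in the privacy term against a trusted curator, whatever the server does with the releases. Logarithmically many rounds reduce that factor to $\log(ed/r)$, and further rounds cannot remove it. The upper bound holds without the range restriction and uses a noisy power iteration. The lower bound also applies to locally private and communication-limited protocols.

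## 1 INTRODUCTION

Federated learning (FL) under client-level differential privacy (DP) clips each update, sums the results through secure aggregation, and adds Gaussian noise (McMahan et al., 2018; Bonawitz et al., 2017). The noise must be calibrated to individual updates. Only their mean is wanted, and the mean can be much more structured than any one update.

Existing methods exploit this structure in three ways. **Oblivious release** applies a random mask or sketch before perturbation (Hu et al., 2024). **Server side recovery** perturbs everything and then denoises, for example by low-rank smoothing (Li et al., 2025). **Adaptive release** chooses a shared space from earlier private aggregates. FedEASE (Anonymous, 2027) advocates this last principle under the name *allocate before you perturb*. Its analysis does not show whether history can lower the attainable error, or by how much.

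Answering this raises three difficulties. First, clipping and local training are nonlinear, so lower bounds for linear measurements do not apply. Second, the same clients answer in many rounds, so their messages are dependent. Third, a protocol can learn one direction very quickly by spending its whole budget there. A count of total information therefore misses the cost of learning many directions.

We resolve these difficulties for low-rank means. We construct client distributions under which the likelihood of *every* transcript is close to a function that is log-concave in each factor of the mean. This limits how well a protocol can aim its next release. A concave matrix potential then shows that half of the directions stay unknown.

Our contributions are as follows. The matching lower bounds hold when the squared error is at most $1/\log(eN)$, in the model of Section 3.

- We find the minimax error of Gaussian secure aggregation, up to absolute constants, jointly in the rank, dimension, number of clients, privacy cost and number of rounds.
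- We show that allocating before perturbation beats every combination of oblivious release and server side recovery by a factor of order $d/(r\log(ed/r))$ in the privacy term.
- We show that, with unlimited rounds, the privacy term exceeds that of a trusted curator by a factor of order exactly $\log(ed/r)$.
- We prove the lower bound for all simultaneous-message protocols with bounded information per client, allowing nonlinear encoders and repeated use of each client's data.

## 2 RELATED WORK

### 2.1 Private Aggregation and Interaction

Asi et al. (2026) prove that selection among $d$ candidates needs $\Omega(\sqrt{d/\rho})$ clients under adaptive Gaussian aggregation. We use their reduction to local protocols through distributed noise, which builds on Dwork et al. (2006). Braverman et al. (2016) and Duchi & Rogers (2019) give lower bounds for fully interactive local protocols, independent of the number of rounds. Acharya et al. (2022) separate interactive from noninteractive protocols for block-sparse means. Joseph et al. (2020) obtain separations between modes of interaction from communication problems such as pointer chasing. We give a rate for every number of rounds in a standard estimation problem.

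### 2.2 Low-Dimensional Private Release

Our algorithm is the noisy power method of Hardt & Price (2014), followed by the projection of one dense release. Power iterations also underlie PowerSGD (Vogels et al., 2019), private low-rank reparametrization (Yu et al., 2021), and the federated covariance estimator of Koskela et al. (2026). An exponent of order $1/R$ is familiar from noiseless subspace iteration (Halko et al., 2011). On this side, our contribution is an analysis that needs no spectral gap and loses no logarithm.

### 2.3 Adaptive Sensing

Adaptivity gives little minimax gain for sparse vectors (Arias-Castro et al., 2013), but polynomial gains in low-rank bandits (Huang et al., 2021). The closest lower bounds are those of Simchowitz et al. (2018), for matrix–vector queries, and Kacham & Woodruff (2023). The latter show that low-rank recovery from $d^{2-\Omega(1)}$ linear measurements per round takes $\Omega(\log d/\log\log d)$ rounds. From these works we take the idea of bounding the growth of overlap with the hidden factors, and from the former the use of a determinant. Both concern linear queries to a single matrix.

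## 3 PRELIMINARIES

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j$ for the $j$-th largest singular value, with $s_{d+1}=0$. The letters $c,C$ denote positive absolute constants that may change between uses.

### 3.1 Federated Learning

Fix $1\le r\le d$. Clients hold independent matrices $X_1,\dots,X_N\sim P$ with mean $\theta$ and average $\bar X$. The class $\mathcal P_r$ consists of the laws on $\mathbb R^{d\times d}$ such that

$$\operatorname{rank}\theta\le r,\qquad \|X\|\le\sqrt d\ \text{ a.s.},\qquad \mathbb E\,e^{\langle A,X-\theta\rangle^2/100}\le2\ \text{ whenever }\|A\|_F\le1 .$$

The scale $\sqrt d$ is that of a matrix with independent entries of constant variance. The *risk* of a protocol is $\sup_{P\in\mathcal P_r}\mathbb E\|\hat\theta-\theta\|_F^2$. This is the worst-case excess loss for the federated objective $\mathbb E\|W-X\|_F^2$, which has condition number one.

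### 3.2 Client-Level Differential Privacy

Adjacent datasets differ in one client's matrix. A mechanism is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergence of each order $a>1$ between its outputs on adjacent datasets is at most $a\rho$. Adding $\mathcal N(0,\nu^2I)$ to a statistic of sensitivity $\Delta$ costs $\Delta^2/(2\nu^2)$. Costs add under adaptive composition (Bun & Steinke, 2016).

### 3.3 Threat Model

The observer sees public coins and noisy sums.

**Definition 3.1 (Aggregation Protocol).** Fix a schedule $(K_t,\sigma_t)_{t\le R}$. In round $t$, the server uses public coins and earlier releases to choose maps $\varphi_{t,i}$ into the unit ball of a common Euclidean space of any dimension. A uniform set $\mathcal S_t$ of $K_t$ clients is drawn, and

$$\sum_{i\in\mathcal S_t}\varphi_{t,i}(X_i)+\mathcal N(0,4\sigma_t^2I)$$

is released. The output is any function of the coins and releases. The *cost* is $\rho=\sum_t(K_t/N)^2/(2\sigma_t^2)$.

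With full participation, which our algorithm uses, such a protocol is $\rho$-zCDP. With partial participation, the definition grants the protocol ideal amplification by sampling. The maps can include local training, masking, inverse marginal correction and clipping, so FedEASE has this form.

Our lower bound holds in a larger model.

**Definition 3.2 (Broadcast Protocol).** Let $\tau_0$ be public coins. In round $t\le R$, all clients simultaneously and independently send messages. The message of client $i$ has a density depending on $(X_i,\tau_{t-1})$, relative to a measure that does not depend on $X_i$. The transcript $\tau_t$ appends these messages to $\tau_{t-1}$, and the output is a function of $\tau_R$. The protocol has *information at most $b$* if $I(X_i;\tau_R)\le b$ for every $i$ and every product law of the inputs.

## 4 METHOD

The protocol takes a width parameter $m\in\{1,\dots,d\}$ and a radius $\beta$. Each client first rescales its matrix, if necessary, so that $\|X_i\|\le\beta$.

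### 4.1 Shared Perturbation Space

Let $\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $A=\mathcal D(\bar X)$. Suppose that $m<d/4$. The shared space is described by a $2d\times8m$ matrix $Q_{t-1}$ with orthonormal columns. In round $t$, client $i$ submits $\mathcal D(X_i)Q_{t-1}$, whose Frobenius norm is at most $\beta\sqrt{8m}$. The server receives

$$Y_t=AQ_{t-1}+\nu G_t,\qquad \nu=\frac{2\beta}{N}\sqrt{\frac{8mR}{\rho}}, \tag{1}$$

where $G_t$ has independent standard Gaussian entries.

### 4.2 Allocation from History

The initial matrix $Q_0$ is an orthonormal basis for the range of a public Gaussian matrix. Afterwards, $Q_t$ is an orthonormal basis for the range of $Y_t$. Early releases may consist almost entirely of noise. Each still multiplies the overlap of the shared space with the strong directions of $A$.

### 4.3 Recovery from One Dense Release

In round one, the server also receives

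$$Y_0=\bar X+\nu_0G_0,\qquad \nu_0=\frac{2\beta}{N}\sqrt{\frac d\rho}. \tag{2}$$

It sets this release aside until the end. With $\Pi=Q_RQ_R^\top$, let $\widehat X$ be the upper right block of $\Pi\,\mathcal D(Y_0)\,\Pi$. If $m\ge d/4$, the protocol skips (1) and takes $\widehat X=Y_0$. The output $\hat\theta$ is a best rank-$r$ approximation of $\widehat X$.

## 5 THEORETICAL ANALYSIS

Let $L=\log(ed/r)$, and define

$$\kappa_R=\begin{cases}Re^{L/R},&R\le L,\\ eL,&R>L,\end{cases}\qquad \mathcal E_R(b)=\frac{rd}{N}\Big[1+\Big(\frac{d^2}{b}\Big)^{1/R}+\kappa_R\frac{rd}{b}\Big]. \tag{3}$$

Note that $eL\le\kappa_R\le ed/r$.

### 5.1 Privacy and Utility Guarantee

The protocol's guarantee needs no rank or distributional assumption.

**Theorem 5.1 (Guarantee for Every Dataset).** *The protocol of Section 4 is an $R$-round aggregation protocol of cost at most $\rho$, and it is $\rho$-zCDP. On every dataset with $\max_i\|X_i\|\le\beta$,*

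$$\big(\mathbb E\|\widehat X-\bar X\|^2\big)^{1/2}\le C\Big(\frac dm\Big)^{1/(2R)}\Big(s_{m+1}(\bar X)+\frac{\beta\sqrt{Rmd}}{N\sqrt\rho}\Big).$$

A wider space starts with more overlap but needs more noise. The proof is in Appendix A.2.

### 5.2 Lower Bound for Every Number of Rounds

The next theorem is the main technical result.

**Theorem 5.2 (Rounds versus Information).** *Every $R$-round broadcast protocol with information at most $b$ has risk at least*

$$c\,\min\{\mathcal E_R(b),\ 1/\log(eN)\}.$$

It applies with $b=\varepsilon^2$ to $\varepsilon$-locally private broadcast protocols, and with $b$ equal to the total number of bits per client to communication-limited ones. The proof is in Appendix A.3.

### 5.3 Minimax Rate of Secure Aggregation

**Theorem 5.3 (Value of $R$ Rounds).** *The smallest risk $\mathfrak M_R$ of $R$-round aggregation protocols of cost at most $\rho$ satisfies*

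$$c\,\min\{\mathcal E_R(N\rho),\ 1/\log(eN)\}\le\mathfrak M_R\le C\,\mathcal E_R(N\rho).$$

For $R\le L$, the upper bound uses $m\approx N\rho/(Rd)$, restricted to $[r,d]$. The proof is in Appendix A.4. We compare this rate with that of a trusted curator.

**Theorem 5.4 (Central Benchmark).** *Let $\mathcal E_{\rm c}=rd/N+r^2d^2/(N^2\rho)$. The smallest risk of arbitrary $\rho$-zCDP mechanisms lies between $c\min\{\mathcal E_{\rm c},1/\log(eN)\}$ and $C\mathcal E_{\rm c}$.*

The proof is in Appendix A.5. Table 1 collects three cases.

Table 1: Minimax risk up to absolute constants. Each entry is tight when it is at most $1/\log(eN)$.

| Protocols | Risk |
|---|---|
| Aggregation with encoders that ignore history, for any number of releases | $\dfrac{rd}{N}+\dfrac dr\cdot\dfrac{r^2d^2}{N^2\rho}$ |
| Aggregation with any number $R>L$ of adaptive rounds | $\dfrac{rd}{N}+\log\dfrac{ed}r\cdot\dfrac{r^2d^2}{N^2\rho}$ |
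| Trusted curator | $\dfrac{rd}{N}+\dfrac{r^2d^2}{N^2\rho}$ |

Within this range, an oblivious protocol attains the nonprivate rate $rd/N$ only if $N\rho\gtrsim d^2$. An adaptive one needs only $N\rho\gtrsim rd\log(ed/r)$.

Each additional round also changes the exponent. Take $r=1$, $\rho=1$, fixed $R$ and target risk $1/\log^2d$. As $d\to\infty$, the number of clients needed is $d^{1+1/(R+1)}$, up to polylogarithmic factors.

## 6 CONCLUSION

For low-rank means under unstructured client heterogeneity, released history yields a polynomial gain that no server side recovery can reproduce. We determined this gain for every number of rounds. Our lower bound saturates at squared error $1/\log(eN)$, so tightness requires at least order $rd\log(eN)$ clients. Whether nonlinear encoders can beat the upper bound at larger errors remains open.

## A THEORETICAL PROOFS

### A.1 Gaussian Matrices

Let $G$ be a standard Gaussian $k\times l$ matrix with $k\le l$, and let $G^+$ be its pseudoinverse. We use the standard bounds $\mathbb E\|G\|\le2\sqrt l$ and $(\mathbb E\|G\|^8)^{1/8}\le C\sqrt l$. We also use

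$$\Pr(\|G^+\|\ge u)\le\Big(\frac{e\sqrt l}{(l-k+1)u}\Big)^{l-k+1},\qquad u>0. \tag{4}$$

For $k\ge2$ this is Proposition A.3 of Halko et al. (2011). For $k=1$ it follows because a ball of radius $\eta\sqrt l$ in $\mathbb R^l$ has volume at most $(2\pi e\eta^2)^{l/2}$. In particular, $(\mathbb E\|G^+\|^4)^{1/4}\le C/\sqrt k$ when $k\ge2$ and $l\in\{3k,4k\}$.

### A.2 Proof of Theorem 5.1

**Privacy.** Each release (1) costs $\rho/(2R)$, and (2) costs $\rho/2$. The two releases of round one can be rescaled to a common noise level and concatenated. They then form one release in Definition 3.1, whose cost is the sum of theirs.

**Accuracy.** If $m\ge d/4$, the error is $\nu_0\|G_0\|$ and the claim follows. Assume $m<d/4$. Put $k=2m$ and $s=s_{m+1}(\bar X)$. Let $\Phi$ contain $k$ orthonormal eigenvectors of $A$ with the largest absolute eigenvalues. The projection $P=\Phi\Phi^\top$ commutes with $A$, and $\|(I-P)A\|\le s$.

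*One round.* Fix $Q$ with $4k$ orthonormal columns, and let $Y=AQ+\nu G$. Choose a $4k\times3k$ matrix $K$ with orthonormal columns and $\Phi^\top QK=0$. Then $\Xi=\Phi^\top GK$ is a standard Gaussian $k\times3k$ matrix. For $v=Qu$, set

$$u'=u-K\Xi^+\Phi^\top Gu,\qquad y=Yu'.$$

The spare columns cancel the noise in the leading directions: $\Phi^\top Gu'=0$, while $\Phi^\top Qu'=\Phi^\top v$. Hence

$$Py=APv,\qquad\|(I-P)y\|\le\xi\|v\|,\qquad \xi=(s+\nu\|G\|)\big(1+\|\Xi^+\|\,\|\Phi^\top G\|\big). \tag{5}$$

Hölder's inequality and Appendix A.1 give $(\mathbb E\xi^2)^{1/2}\le\eta:=C(s+\nu\sqrt d)$, where we take $C\ge1$.

*Iteration.* Let $g=2(d/m)^{1/(2R)}$. Let $\mathcal H\subseteq\operatorname{range}P$ be spanned by the eigenvectors with absolute eigenvalue above $g\eta$. Let $\ell_t$ be the least number such that every $x\in\mathcal H$ equals $Pv$ for some $v\in\operatorname{range}Q_t$ with $\|v\|\le\ell_t\|x\|$.

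If $G$ generates $Q_0$, the choice $v=G(\Phi^\top G)^+\Phi^\top x$ shows that $\|\ell_0\|_{L^2}\le C\sqrt{d/m}$. For $x\in\mathcal H$, apply (5) to a preimage $v$ of $(A|_{\mathcal H})^{-1}x$. This gives

$$\ell_{t+1}\le1+\xi_{t+1}\ell_t/(g\eta).$$

Since $\mathbb E[\xi_{t+1}^2\mid Q_t]\le\eta^2$, we obtain $\|\ell_{t+1}\|_{L^2}\le1+\|\ell_t\|_{L^2}/g$. Therefore

$$\|\ell_{R-1}\|_{L^2}\le2+C\sqrt{d/m}\;g^{1-R}\le Cg.$$

By (5), for $x\in\mathcal H$ the vector $Ax$ lies within $\xi_R\ell_{R-1}\|x\|$ of $\operatorname{range}Q_R$. On $\mathcal H^\perp$, the norm of $A$ is at most $g\eta$. Thus $\|(I-\Pi)A\|$ has $L^2$ norm at most $Cg\eta$.

*Recovery.* Let $Q',Q''$ be the upper and lower halves of $Q_R$. Then

$$\|\widehat X-\bar X\|\le2\|(I-\Pi)A\|+2\nu_0\|Q'^\top G_0Q''\|.$$

Both halves are contractions of rank at most $8m$, independent of $G_0$. The last term therefore has $L^2$ norm at most $C\nu_0\sqrt m\le C\nu\sqrt d$. Substituting $g$, $\eta$ and $\nu$ completes the proof. □

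### A.3 Proof of Theorem 5.2

Replacing $r$ by $\lceil r/2\rceil$ shrinks the class and lowers $\mathcal E_R$ by a factor of at most four. So assume $r\le\lceil d/2\rceil$.

#### A.3.1 The Hard Distributions

Let $P_0$ be the law of $\sqrt d\,O$, where $O$ is a Haar orthogonal matrix. It is symmetric, has identity covariance, and satisfies

$$\mathbb E_0e^{\langle A,X\rangle}\le e^{3\|A\|_F^2/2}. \tag{6}$$

To see this, write a Gaussian matrix in polar form $G=O(G^\top G)^{1/2}$, with independent factors. Then $\mathbb E[G\mid O]=a\sqrt d\,O$, where $a$ is the mean of a uniformly chosen singular value of $G/\sqrt d$. That variable has second moment $1$ and fourth moment $2+1/d$, so $a\ge1/\sqrt3$ by Hölder's inequality. Jensen's inequality gives (6). By the Donsker–Varadhan formula, every law $\pi$ with mean $\mu$ then satisfies

$$\|\mu\|_F^2\le6\,\mathrm{KL}(\pi\|P_0). \tag{7}$$

Let $\chi$ truncate real numbers to $[-\frac12,\frac12]$. For a matrix parameter $\theta$, define

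$$dP_\theta=\big(1+\chi(\langle\theta,X\rangle)\big)\,dP_0,\qquad e_\theta(X)=\langle\theta,X\rangle-\chi(\langle\theta,X\rangle).$$

By symmetry, $P_\theta$ is a probability law. Call $\theta$ *small* if $\|\theta\|_F\le c_0/\sqrt{\log(eN)}$. The absolute constant $c_0\le1/150$ is fixed at the end, and no constant in Lemmas A.1–A.4 depends on it. For small $\theta$ and sufficiently small $c_0$, Cauchy–Schwarz and (6) give

$$(\mathbb E_0e_\theta^2)^{1/2}\le C\|\theta\|_F\,(eN)^{-1/(96c_0^2)}\le c_0\|\theta\|_F/N^2. \tag{8}$$

The mean of $P_\theta$ is $\bar\theta=\theta-\mathbb E_0[Xe_\theta]$. Since $P_0$ has identity covariance, $\|\bar\theta-\theta\|_F\le c_0\|\theta\|_F$.

The law $P_\theta$ is invariant under the left reflection that fixes the column space of $\theta$ and negates its complement. Hence $\operatorname{rank}\bar\theta\le\operatorname{rank}\theta$. For $\|A\|_F\le1$, (6) also gives

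$$\mathbb E_\theta e^{\langle A,X-\bar\theta\rangle^2/100}\le\tfrac32e^{1/50}\,\mathbb E_0e^{\langle A,X\rangle^2/50}\le\tfrac32e^{1/50}(1-6/50)^{-1/2}<2 .$$

So $P_\theta\in\mathcal P_r$ for every small $\theta$ of rank at most $r$.

**The prior.** Let $U,V$ be independent standard Gaussian $d\times r$ matrices, each conditioned to have operator norm at most $4\sqrt d$. Each condition has probability at least $1/2$. Set

$$\theta=\gamma UV^\top,\qquad\gamma=\frac{\alpha}{d\sqrt r},\qquad S=\gamma^2Nd=\frac{\alpha^2N}{rd},\qquad T=\gamma^2Nb=\frac{Sb}d,$$

where $24\alpha\le c_0/\sqrt{\log(eN)}$. Then $\|\theta\|_F\le16\alpha$. Moreover, $\gamma U'V^\top$ is small whenever $\|U'\|_F\le6\sqrt{rd}$.

Let $\mathbb P_\theta$ be the law of the inputs and transcript when the inputs are drawn independently from $P_\theta$. Probabilities and expectations without a subscript also average over the prior.

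#### A.3.2 The Likelihood of a Transcript

The transcript density is a product of one factor per client. Under $\mathbb P_0$, the inputs are therefore independent given $\tau_t$. Let $\pi_i^t$ be their conditional laws, and put

$$\mu_i^t=\int X\,d\pi_i^t,\qquad \ell_i^t=1+\int\chi(\langle\theta,X\rangle)\,d\pi_i^t\in[\tfrac12,\tfrac32].$$

The matrix $\mu_i^t$ depends only on $\tau_{t-1}$ and the round-$t$ message of client $i$. It satisfies $\mu_i^0=0$ and $\|\mu_i^t\|\le\sqrt d$.

The density of $\tau_t$ under $\mathbb P_\theta$ relative to $\mathbb P_0$ is $\prod_i\ell_i^t$. Given $\tau_t$, the next message of client $i$ has relative density $\ell_i^{t+1}/\ell_i^t\le3$.

Let $\delta_i^t=\mu_i^{t+1}-\mu_i^t$. The following matrices depend only on $\tau_t$, and describe where round $t+1$ is aimed:

$$M_t=\gamma^2\sum_i\mathbb E_0[\delta_i^t\delta_i^{t\top}\mid\tau_t],\qquad M_t'=\gamma^2\sum_i\mathbb E_0[\delta_i^{t\top}\delta_i^t\mid\tau_t].$$

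Consider the hybrid experiment in which $X_i\sim P_0$ and the other inputs follow $P_\theta$. There, $\pi_i^t$ is still the conditional law of $X_i$, so its integrals are martingales. Given $\tau_t$, the next message of client $i$ has the same law as under $\mathbb P_0$. The transcript law under $\mathbb P_\theta$ has density $\ell_i^t\le3/2$ relative to the hybrid. Thus (7), the information bound and orthogonality of martingale increments give

$$\mathbb E_\theta\|\mu_i^t\|_F^2\le9b,\qquad\mathbb E_\theta\sum_{t<R}\operatorname{tr}M_t=\mathbb E_\theta\sum_{t<R}\operatorname{tr}M'_t\le9T. \tag{9}$$

Let $\mathcal G_t$ be the event that $\int|e_\theta|\,d\pi_i^s\le1/N$ for all $i$ and all $s\le t$. Doob's maximal inequality in each hybrid, (8) and a union bound give $\Pr(\mathcal G_R)\ge1-\frac32c_0\ge0.99$.

**A log-concave surrogate.** Let $h(y)=1+y$ for $y\ge-\frac12$, and $h(y)=\frac12e^{2y+1}$ otherwise. The function $h$ is convex and $1$-Lipschitz. Its logarithm is concave and $2$-Lipschitz, with a $4$-Lipschitz derivative. Define

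$$\Lambda_t(\theta)=\prod_ih(\langle\theta,\mu_i^t\rangle),\qquad\Lambda_*(\theta)=\prod_ih(\langle\theta,X_i\rangle).$$

For small $\theta$,

$$\prod_i\ell_i^t\overset{(a)}\le e^2\Lambda_t\ \text{ on }\mathcal G_t,\qquad\Lambda_t\overset{(b)}\le\mathbb E_0[\Lambda_*\mid\tau_t],\qquad\mathbb E_0\Lambda_*\overset{(c)}\le e. \tag{10}$$

Here (a) uses $\ell_i^t=h(\ell_i^t-1)$ and the Lipschitz bound on $\log h$. Step (b) uses convexity and conditional independence. Step (c) uses $h(\langle\theta,X\rangle)\le1+\chi(\langle\theta,X\rangle)+|e_\theta(X)|$ and (8).

We measure what is known about $U$ and about $V$ by the $r\times r$ matrices

$$F_t=\gamma^2\sum_iV^\top\mu_i^{t\top}\mu_i^tV,\qquad F_t'=\gamma^2\sum_iU^\top\mu_i^t\mu_i^{t\top}U.$$

Every statement below about $(U,F_t,M_t)$ has a transposed version for $(V,F_t',M_t')$.

#### A.3.3 How Well a Release Can Be Aimed

Let $\phi_1,\phi_2$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$ in the relevant dimension. Let $W$ be an $r\times k$ matrix with orthonormal columns, and write $U=xW^\top+U_\perp$ with $x=UW$.

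Fix $V$, $U_\perp$ and $\tau_t$, and regard $\Lambda_t$ as a function of $x$. Call $x$ *feasible* if $\|U\|\le4\sqrt d$. The feasible set is compact and convex. Put

$$f=\operatorname{tr}(W^\top F_tW),\qquad \mathcal I_t=\int_{\{x:\ \theta\text{ small}\}}\Lambda_t(x)\,\phi_2(x)\,dx.$$

We claim that every feasible $x$ satisfies

$$\Lambda_t(x)\,e^{-\|x\|_F^2/4}\le2e^{4f}\mathcal I_t. \tag{11}$$

Indeed, $\psi=-\log\Lambda_t$ is convex, and

$$\tfrac12[\psi(x+z)+\psi(x-z)]\le\psi(x)+2\gamma^2\sum_i\langle z,\mu_i^tVW\rangle^2 .$$

Draw $z\sim\mathcal N(0,2I)$ conditioned on $\|z\|_F\le2\sqrt{dk}$, an event of probability at least $1/2$. The conditional law is symmetric and has covariance at most $2I$, so $\mathbb E\psi(x+z)\le\psi(x)+4f$. Every such $x+z$ gives a small $\theta$. Since $\phi_2(x+z)=\phi_2(z)e^{-\|x\|_F^2/4-\langle x,z\rangle/2}$, Jensen's inequality proves (11).

**Lemma A.1 (Overlap Inequality).** *Fix a deterministic $W$. For each $t$, let $\Omega_t$ be a measure determined by $\tau_t$ on $d\times d$ matrices $0\preceq B\preceq I$. Suppose that the total masses satisfy $\sum_t|\Omega_t|\le1$. Then*

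$$\mathbb E\sum_t\mathbf 1_{\mathcal G_t}\int\exp\Big(\tfrac18\operatorname{tr}(W^\top U^\top BUW)-\tfrac k2\operatorname{tr}B-4\operatorname{tr}(W^\top F_tW)\Big)\,\Omega_t(dB)\le4e^3 .$$

*Proof.* Fix $V,U_\perp,\tau_t$ with a nonempty feasible set. Let $x_*$ minimize $\psi(x)+\|x\|_F^2/2$ over that set. For feasible $x=x_*+z$, strong convexity gives

$$\Lambda_t(x)\phi_1(x)\le\Lambda_t(x_*)e^{-\|x_*\|_F^2/2}\phi_1(z).$$

Also, $\operatorname{tr}(x^\top Bx)/8\le\|x_*\|_F^2/4+\operatorname{tr}(z^\top Bz)/4$. Integrating over $z$ and applying (11),

$$\int_{\rm feasible}e^{\operatorname{tr}(x^\top Bx)/8}\Lambda_t\,\phi_1\,dx\le\Lambda_t(x_*)e^{-\|x_*\|_F^2/4}\det(I-B/2)^{-k/2}\le2e^{4f+\frac k2\operatorname{tr}B}\,\mathcal I_t .$$

Given $V$, consider the density of $(U,\tau_t)$ relative to the product of the standard Gaussian law and $\mathbb P_0$. It vanishes off the feasible set, and by (10) it is at most $2e^2\Lambda_t$ on $\mathcal G_t$. The expression in the lemma is therefore at most $4e^2$ times an average of $\mathbb E_0\sum_t|\Omega_t|\,\mathcal I_t$ over $(V,U_\perp)$.

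For each small $\theta$, (10) gives $\mathbb E_0\sum_t|\Omega_t|\Lambda_t\le\mathbb E_0\sum_t|\Omega_t|\Lambda_*\le e$. Integrating against $\phi_2$ completes the proof. □

#### A.3.4 From Information to Error

Let $\operatorname{med}F$ be the $\lceil r/2\rceil$-th largest eigenvalue of $F$.

**Lemma A.2 (Unlearned Directions).** *For every $C_1$ there is $c_1>0$ with the following property. If $\Pr(\operatorname{med}F_R\le C_1d)\ge1/2$, then $\Pr(\|\hat\theta-\theta\|_F>c_1\alpha)\ge1/3$.*

*Proof.* By (4) and $r\le\lceil d/2\rceil$, there is an absolute $c_2>0$ such that $s_r(V)\ge c_2\sqrt d$ with probability at least $0.99$.

Put $k=\lceil r/2\rceil$ and $n=dk$. Let $W=W(V,\tau_R)$ contain eigenvectors for the $k$ smallest eigenvalues of $F_R$. Let $\mathcal A$ be the intersection of the four events

$$\mathcal G_R,\qquad\operatorname{med}F_R\le C_1d,\qquad s_r(V)\ge c_2\sqrt d,\qquad\|\hat\theta-\theta\|_F\le c_1\alpha .$$

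On $\mathcal A$ we have $f\le C_1n$. Moreover, $x=UW$ lies in the ball with center $\gamma^{-1}\hat\theta(V^\top)^+W$ and radius $\eta\sqrt n$, where $\eta=\sqrt2c_1/c_2$. This ball is determined by $(V,\tau_R)$ and has volume at most $(2\pi e\eta^2)^{n/2}$. By (11), the integral of $\Lambda_R\phi_1$ over its feasible part is at most $2(\eta\sqrt e\,e^{4C_1})^n\,\mathcal I_R$.

The matrix $U_\perp$ ranges over a space of dimension at most $n$, so $\phi_1(U_\perp)\le2^{n/2}\phi_2(U_\perp)$. Hence

$$\int\mathcal I_R\,\phi_1(U_\perp)\,dU_\perp\le2^{n/2}\int_{\{U:\ \theta\text{ small}\}}\Lambda_R\,\phi_2(U)\,dU.$$

The last integral does not involve $W$, and its $\mathbb P_0$-expectation is at most $e$. The change of measure used in Lemma A.1 now gives

$$\Pr(\mathcal A)\le4e^3\big(\eta\sqrt{2e}\,e^{4C_1}\big)^n\le0.1$$

when $c_1$ is small enough. The error therefore exceeds $c_1\alpha$ with probability at least $0.5-0.02-0.1>1/3$. □

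#### A.3.5 The Limit Set by Sampling Noise

**Lemma A.3.** *Suppose that $rd\le b\le d^2$ and $S\le c\,(d^2/b)^{1/R}$, for a sufficiently small absolute $c$. Then $\Pr(\operatorname{med}F_R\le40d)\ge1/2$.*

*Proof.* Let $a_t=\mathbb E[\mathbf 1_{\mathcal G_t}\operatorname{tr}(F_t+F_t')]$, so that $a_0=0$. Fix $t$ and $i$, and put $B_i=\mu_i^{t+1}(\mu_i^{t+1})^\top/d\preceq I$.

Apply Lemma A.1 with $W=I$. Take $\Omega_t$ to be the conditional law of $B_i$ given $\tau_t$ under $\mathbb P_0$, and take the other measures to be zero. The conditional law under $\mathbb P_\theta$ is at most $3\Omega_t$. Using $y\le e^y$ and (9), we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\operatorname{tr}(U^\top B_iU)\big]\le C\big(1+rb/d+a_t\big).$$

Now $\operatorname{tr}F'_{t+1}=\gamma^2d\sum_i\operatorname{tr}(U^\top B_iU)$. Adding the transposed bound, and writing $q=(d^2/b)^{1/R}\ge1$, gives

$$a_{t+1}\le CS\,(1+rb/d+a_t)\le\tfrac q2\,(2rb/d+a_t).$$

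By induction, $a_t\le2(rb/d)q^t$, so $a_R\le2rd$. Markov's inequality gives $\operatorname{tr}F_R\le20rd$ with probability at least $0.89$. On this event, $\operatorname{med}F_R\le40d$. □

#### A.3.6 The Limit Set by the Information Budget

**Lemma A.4.** *Suppose that $S\le c\,\kappa_Rrd/b$, for a sufficiently small absolute $c$. Then $\Pr(\operatorname{med}F_R\le Cd)\ge1/2$.*

*Proof.* Put $z=r\kappa_R$. The hypothesis says that $T\le cz$. We assume $c\le1$ and fix $c$ in Step 3. Define

$$H_t=\gamma^2\sum_i\frac{V^\top\mu_i^{t\top}\mu_i^tV+U^\top\mu_i^t\mu_i^{t\top}U}{\ell_i^t}.$$

Then $\frac23(F_t+F_t')\preceq H_t\preceq2(F_t+F_t')$. The weights cancel the relative density $\ell_i^{t+1}/\ell_i^t$ of the next message, and $\mu_i^t$ is a $\mathbb P_0$-martingale. Hence

$$\mathbb E[H_{t+1}\mid U,V,\tau_t]=H_t+D_t,\qquad0\preceq D_t\preceq2\,(U^\top M_tU+V^\top M_t'V). \tag{12}$$

The relative size of this drift is

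$$Z_t:=\operatorname{tr}\big[(H_t+zI)^{-1}D_t\big]\le3\operatorname{tr}\big[(F_t+zI)^{-1}U^\top M_tU\big]+3\operatorname{tr}\big[(F_t'+zI)^{-1}V^\top M_t'V\big]. \tag{13}$$

**Step 1: $\sum_{t<R}Z_t\le CT$ with probability at least $0.9$.** Let $\mathcal T_t$ be the event $\sum_{s\le t}\operatorname{tr}M_s\le900T$. By (9), $\Pr(\mathcal T_{R-1})\ge0.99$.

Diagonalize $M_t=\sum_j\omega_{tj}a_{tj}a_{tj}^\top$ with unit vectors $a_{tj}$. The weights $p_{tj}=\mathbf 1_{\mathcal T_t}\omega_{tj}/(900T)$ are determined by $\tau_t$ and sum to at most one. For quantities indexed by $(t,j)$, write

$$\bar{\mathbb E}[\cdot]=\mathbb E\sum_{t,j}p_{tj}\mathbf 1_{\mathcal G_t}[\cdot].$$

Let $y=U^\top a_{tj}$ and $\mathcal Q(w)=\langle y,w\rangle^2/8-4w^\top F_tw$. Lemma A.1, with $k=1$ and $B=a_{tj}a_{tj}^\top$, gives $\bar{\mathbb E}e^{\mathcal Q(w)}\le C$ for each unit vector $w$. The bound extends to $\|w\|\le1$, because $e^{\lambda u}\le1+e^u$ for $\lambda\in[0,1]$.

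We make this uniform in $w$ by the method of mixtures (de la Peña et al., 2009). Let $J$ be the average of $e^{\mathcal Q}$ over the unit ball of $\mathbb R^r$, so that $\bar{\mathbb E}J\le C$. Put $\epsilon=\sqrt{r/(4d)}\le1/2$. For $\|w_0\|=1/2$, Jensen's inequality on the ball of radius $\epsilon$ around $w_0$ gives

$$J\ge\epsilon^r\exp\big(\mathcal Q(w_0)-4\epsilon^2\operatorname{tr}F_t/r\big).$$

Thus, simultaneously for all such $w_0$,

$$\mathcal Q(w_0)\le\zeta:=J+r\log(1/\epsilon)+\operatorname{tr}F_t/d.$$

Equivalently, $yy^\top\preceq32(F_t+\zeta I)$. It follows that

$$y^\top(F_t+zI)^{-1}y\le32(1+\zeta/z).$$

By (12), $\operatorname{tr}H_t$ is a nonnegative submartingale. The weights are adapted and sum to at most one, so (9) gives

$$\bar{\mathbb E}\operatorname{tr}F_t\le\tfrac32\,\mathbb E\operatorname{tr}H_R\le CTd\le Czd.$$

Also $r\log(1/\epsilon)\le CrL\le Cz$. Hence $\bar{\mathbb E}\zeta\le Cz$, and

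$$\mathbb E\sum_{t<R}\mathbf 1_{\mathcal T_t\cap\mathcal G_t}\operatorname{tr}\big[(F_t+zI)^{-1}U^\top M_tU\big]=900T\;\bar{\mathbb E}\big[y^\top(F_t+zI)^{-1}y\big]\le CT.$$

The transposed bound, (13) and Markov's inequality finish Step 1.

**Step 2: a concave potential.** For $H\succeq0$, let

$$\Gamma(H)=\inf_{u\ge z}\frac{\det(H+uI)^{1/r}}{\sqrt u}.$$

This is an infimum of concave functions, so it is concave. At least half of the eigenvalues of $H+uI$ are at least $\operatorname{med}H+u$, and all are at least $u$. Therefore $\Gamma(H)^2\ge\operatorname{med}H$.

Let $v=Z_t/r$ and $u\ge z$. Then

$$\det\big(H_t+D_t+(1+v)uI\big)^{1/r}\overset{(a)}\le\det\big((1+v)(H_t+uI)+D_t\big)^{1/r}\overset{(b)}\le(1+2v)\det(H_t+uI)^{1/r}.$$

Here (a) is monotonicity. Step (b) factors out $H_t+uI$ and applies the arithmetic–geometric mean inequality. Divide by $\sqrt{(1+v)u}$ and use $(1+2v)^2\le(1+v)(1+4v)$. With (12) and concavity, this yields

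$$\mathbb E[\Gamma(H_{t+1})\mid U,V,\tau_t]\le\Gamma(H_t+D_t)\le\Gamma(H_t)\sqrt{1+4Z_t/r}.$$

So $\Gamma(H_t)/\prod_{s=1}^{t-1}\sqrt{1+4Z_s/r}$ is a nonnegative supermartingale for $t\ge1$.

The matrices $M_0,M_0'$ are independent of $(U,V)$, and $\mathbb EUU^\top=\mathbb EVV^\top\preceq2rI$. By (9) and (12), $\mathbb E\operatorname{tr}H_1\le72rT$. Consequently,

$$\mathbb E\Gamma(H_1)\le\frac{z+\mathbb E\operatorname{tr}H_1/r}{\sqrt z}\le73\sqrt z.$$

By Markov's inequality, with probability at least $0.9$,

$$\operatorname{med}F_R\le\tfrac32\Gamma(H_R)^2\le Cr\,\kappa_R\prod_{t=1}^{R-1}(1+4Z_t/r). \tag{14}$$

**Step 3: the product.** Choose $c$ so that the event of Step 1 implies $\sum_t4Z_t/r\le\kappa_R/16$. We show that then $\kappa_R\prod_{t=1}^{R-1}(1+4Z_t/r)\le2e^L$.

- If $R=1$, the product is empty and $\kappa_1=e^L$.
- If $2\le R\le L$, put $q=e^{L/R}\ge e$. By the arithmetic–geometric mean inequality, the product is at most $(1+q/8)^{R-1}\le(q/2)^{R-1}$. Multiplying by $\kappa_R=Rq$ gives at most $R\,2^{1-R}e^L\le e^L$.
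- If $R>L$, the expression is at most $eL\,e^{eL/16}\le2e^L$.

Since $e^L=ed/r$, (14) gives $\operatorname{med}F_R\le Cd$ with probability at least $0.8$. □

#### A.3.7 Completion of the Proof

Take $\alpha^2=c\min\{\mathcal E_R(b),1/\log(eN)\}$. Then $S$ is at most $3c$ times the largest of

$$1,\qquad(d^2/b)^{1/R},\qquad\kappa_Rrd/b.$$

For small enough $c$, there are three cases.

- If the first is largest, then $\|\mu_i^R\|\le\sqrt d$ gives $F_R\preceq16Sd\,I\preceq16d\,I$.
- If the third is largest, Lemma A.4 applies.
- Otherwise the second is strictly largest, which forces $b<d^2$. It also forces $b>rd$, since for $b\le rd$ we have $(d^2/b)^{1/R}\le(d/r)^{1/R}\,rd/b\le\kappa_Rrd/b$. So Lemma A.3 applies.

In every case, Lemma A.2 gives an absolute $c_1>0$ with $\Pr(\|\hat\theta-\theta\|_F>c_1\alpha)\ge1/3$.

Now fix $c_0\le\min\{c_1/32,1/150\}$ small enough for (8). Decrease $c$ so that $24\alpha\le c_0/\sqrt{\log(eN)}$. Then $\|\bar\theta-\theta\|_F\le c_1\alpha/2$, and so

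$$\mathbb E\|\hat\theta-\bar\theta\|_F^2\ge c_1^2\alpha^2/12.$$

Every law in the prior belongs to $\mathcal P_r$. This completes the proof. □

### A.4 Proof of Theorem 5.3 and Table 1

**Lower bound.** Make the sets $\mathcal S_t$ public. Let each sampled client broadcast $\varphi_{t,i}(X_i)+\mathcal N(0,4\sigma_t^2I/K_t)$, and let the others send an empty message. Summing the messages reproduces the aggregation protocol.

Changing $X_i$ changes the law of one such message by at most $K_t/(2\sigma_t^2)$ in KL divergence. Client $i$ is sampled with probability $K_t/N$. By the chain rule, the transcript laws on adjacent datasets have KL divergence at most

$$\sum_t\frac{K_t^2}{2N\sigma_t^2}\le N\rho.$$

For independent inputs, it follows that $I(X_i;\tau_R)\le I(X_i;\tau_R\mid X_{-i})\le N\rho$. Theorem 5.2 applies with $b=N\rho$.

**Upper bound.** Run the protocol of Section 4 with $\beta=\sqrt d$, width parameter $m\ge r$, and $j\le R$ rounds. For unit vectors $u,v$, the variable $u^\top(\bar X-\theta)v$ is sub-Gaussian with variance proxy $C/N$. A union bound over $1/4$-nets gives $\mathbb E\|\bar X-\theta\|^2\le Cd/N$.

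Weyl's inequality gives $s_{m+1}(\bar X)\le\|\bar X-\theta\|$. Since $\hat\theta-\theta$ has rank at most $2r$, we also have $\|\hat\theta-\theta\|_F^2\le8r\|\widehat X-\theta\|^2$. By Theorem 5.1, with $b=N\rho$, the risk is at most

$$C\,\frac{rd}N\Big(\frac dm\Big)^{1/j}\Big(1+\frac{jmd}b\Big). \tag{15}$$

Choose the parameters as follows.

- If $R>L$, take $j=\lceil L\rceil$ and $m=r$.
- If $R\le L$ and $b\le Rrd$, take $j=R$ and $m=r$.
- Otherwise take $j=R$ and $m=\min\{d,\lfloor b/(Rd)\rfloor\}$. Then the last factor in (15) is at most $2$, and $(d/m)^{1/R}\le1+2(d^2/b)^{1/R}$.

In each case, (15) is at most $C\mathcal E_R(b)$.

**Table 1.** If the encoders ignore earlier releases, all broadcast messages can be sent in one round. The lower bound then holds with $R=1$, and the one-round protocol attains it. If $R>L$, the term $(d^2/b)^{1/R}$ is at most $e$ for $b\ge rd$, and at most $\kappa_Rrd/b$ otherwise. The last row is Theorem 5.4. □

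### A.5 Proof of Theorem 5.4

**Upper bound.** Rescale the inputs, if necessary, to operator norm at most $\sqrt d$. Let $\mathcal T_s$ soft-threshold singular values at level $s$, and define $g(A)=\mathcal T_{s_{r+1}(A)}(A)$.

Averages $A,A'$ of adjacent datasets satisfy $\|A-A'\|\le\Delta:=2\sqrt d/N$. Without loss of generality, $s=s_{r+1}(A)\ge s_{r+1}(A')$. The matrix $D=\mathcal T_s(A)-\mathcal T_s(A')$ has rank at most $2r$. As the proximal map of a multiple of the nuclear norm, $\mathcal T_s$ is firmly nonexpansive. Hence

$$\|D\|_F^2\le\langle D,A-A'\rangle\le\sqrt{2r}\,\|D\|_F\,\Delta.$$

Weyl's inequality also gives $\|\mathcal T_s(A')-g(A')\|_F\le\sqrt r\Delta$. So $g$ has sensitivity at most $3\sqrt r\Delta$.

Release $g(\bar X)$ with Gaussian noise of standard deviation $3\sqrt r\Delta/\sqrt{2\rho}$ per entry. This is $\rho$-zCDP. Since $\|g(\bar X)-\bar X\|\le s_{r+1}(\bar X)\le\|\bar X-\theta\|$, the release has mean squared operator-norm error at most $C(d/N+rd^2/(N^2\rho))$. Truncating to rank $r$ gives risk at most $C\mathcal E_{\rm c}$.

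**Lower bound.** We use a standard score argument, in the spirit of Cai et al. (2021). Take the laws $P_\theta$ of Appendix A.3.1, with $\theta$ small and supported on the first $r$ columns. There are $n=rd$ free parameters.

The score $\mathsf s(X)$ is centered and satisfies $|\langle A,\mathsf s(X)\rangle|\le2|\langle A,X\rangle|$ for $A$ in this subspace. By (6), it is sub-Gaussian under $P_\theta$ with an absolute variance proxy. A $\rho$-zCDP output $Y$ has $I(X_i;Y)\le\rho$. The argument for (7) therefore gives

$$\mathbb E_\theta\big\|\mathbb E_\theta[\mathsf s(X_i)\mid Y]\big\|_F^2\le C\rho.$$

The score of $Y$ is $\sum_i\mathbb E_\theta[\mathsf s(X_i)\mid Y]$, so its Fisher information has trace at most $CN^2\rho$. By data processing, this trace is also at most $CNn$.

Put the product cosine-squared prior on $[-\alpha/\sqrt n,\alpha/\sqrt n]^n$, where $\alpha^2=\min\{\mathcal E_{\rm c},c_0^2/\log(eN)\}$. Its Fisher information has trace $\pi^2n^2/\alpha^2$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by $n^2$ divided by the sum of the two traces. Thus

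$$\mathbb E\|\hat\theta-\theta\|_F^2\ge\frac{n^2}{C\min\{N^2\rho,Nn\}+\pi^2n^2/\alpha^2}\ge c\,\alpha^2,$$

with $c$ independent of $c_0$. Since $\|\bar\theta-\theta\|_F\le c_0\alpha$, a sufficiently small $c_0$ transfers the bound to the true mean $\bar\theta$. This completes the proof. □
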